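\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tran}{Tran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nrm}{nrm}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dt}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\da}{\dagger}
\newcommand{\one}{\mathbf 1}
\newcommand{\tw}{\tilde w}
\newcommand{\tp}{\tilde p}
\newcommand{\tP}{\tilde P}
\newcommand{\tB}{\tilde B}
\newcommand{\tm}{\tilde m}
\newcommand{\ty}{\tilde y}

\title{Learning Mixtures of Discrete Distributions from One Projection:\\ A Short Proof}
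\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Rabani, Schulman and Swamy. It says that a mixture of
$k$ arbitrary distributions on $[n]$ can be learned in $\ell_1$-distance from
$O(n\polylog n)$ samples of at most two observations each, together with a number of samples
of $2k-1$ observations that does not depend on $n$.

Earlier proofs learn several projections of the mixture and then fit them together. We use
one projection, and only to find polynomials that are nearly $1$ on one constituent and nearly
$0$ on the others. The weights and constituents can then be read off from linear combinations
of empirical moments. The analysis needs the matrix Bernstein inequality, Newton's
interpolation formula, and elementary estimates. It gives the original theorem with weaker
hypotheses and smaller samples.
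\end{abstract}

\section{Introduction}

We revisit the problem of learning a mixture of distributions $p^1,\dots,p^k$ on
$[n]=\{1,\dots,n\}$, with weights $w_1,\dots,w_k$, when the constituents have no special
structure. The data are \emph{$m$-snapshots}: a hidden index $t$ is drawn with probability
$w_t$, and we see $m$ independent draws from $p^t$. In a topic model, $n$ is the vocabulary
size, the $p^t$ are the topics, and a snapshot is a document.

Rabani, Schulman and Swamy~\cite{RSS} showed that snapshots of length $2k-2$ do not determine
the mixture. Their main theorem~\cite[Theorem~4.1]{RSS} says that length $2k-1$ suffices. The
number of such long snapshots can be independent of $n$, provided one also has
$O(n\polylog n)$ snapshots of lengths $1$ and $2$. The purpose of this paper is to prove that
theorem simply.

\paragraph{Our results.}
We prove the main theorem of~\cite{RSS} in full (Theorem~\ref{thm:main}). Each of our bounds
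is at least as good as the original one. We do not need its hypothesis on the eigenvalues of
the covariance matrix, or its lower bound on $n$.

That theorem concerns mixtures whose mean is nearly uniform and whose constituents are
separated. A further half page (Theorem~\ref{thm:general}) shows that the same algorithm learns
\emph{every} mixture to within transportation distance $\epsilon$. For small $\epsilon$ and
constant failure probability it uses
\begin{equation}\label{eq:size}
O(n\ln n),\qquad O\Bigl(\frac{k^2n\ln n}{\epsilon^4}\Bigr),\qquad
\Bigl(\frac k\epsilon\Bigr)^{O(k)}
\end{equation}
snapshots of lengths $1$, $2$ and $2k-1$ respectively.

Here is a sketch. A singular value decomposition of the 2-snapshot frequencies replaces each
$p^t$ by a vector $v^t$ of dimension at most $k$. A random linear functional maps $v^t$ to a
number $\al_t\in[-1,1]$. From the long snapshots we estimate
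\[
\sum_t w_t\al_t^j\quad(0\le j<2k)\qquad\text{and}\qquad
\sum_t w_t\al_t^j\,v^t\quad(0\le j<k).
\]
We can therefore estimate $\sum_tw_tL(\al_t)$ and $\sum_tw_tL(\al_t)v^t$ for any polynomial $L$
of degree less than $k$ whose coefficients are not too large. If $L$ is nearly $1$ at $\al_s$
and nearly $0$ at the other $\al_t$, these sums are nearly $w_s$ and $w_sv^s$, which is all
that we want.

To find $L$, we compute from the scalar moments a monic polynomial $q$ of degree $k$ that is
small at the $\al_t$. We then interpolate the indicator of a short interval at the roots of
$q$. Newton's formula bounds the interpolation error by a multiple of $|q|$, so the error is
small at exactly the points that matter.

\paragraph{Related work.}
The earlier proofs that we know have three parts: a dimension reduction, an error analysis for
the locations and weights in a one-dimensional moment problem, and a procedure that assembles
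several projections.

In~\cite{RSS}, the first part uses Vu's bound on random matrices, Poissonization, a spectral
gap, and a convex program that produces bounded test vectors. The second uses a reduction to
coin tosses, a sensitivity analysis, and an inequality between moment distance and
transportation distance. The third matches the answers along up to $2k-3$ directions.

Li, Rabani, Schulman and Swamy~\cite{LRSS} removed the dependence on separation and minimum
weight. They use a specially constructed basis, linear programs over discretized measures, and
the approximation theorems of Jackson and Yudin. Kim et al.~\cite{KKMMR} and Gordon et
al.~\cite{GMSR} improved the one-dimensional step under a separation hypothesis, the latter
with snapshots of length $2k$. To reach large domains these results still need the reduction
of~\cite{RSS} or~\cite{LRSS}.

The closest work is that of Fan and Li~\cite{FL}, who already obtained $(k/\epsilon)^{O(k)}$
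long snapshots without separation. They control a Vandermonde system by Schur polynomials,
extend this analysis and the moment--transportation inequality to the complex plane, and align
$O(k)$ planar projections with one linear projection. They take the dimension reduction
from~\cite{LRSS}.

Our contribution is the proof rather than the bounds. It has no assembly step, no
moment--transportation inequality, and no estimate of a condition number or of the movement of
an eigenvector. The dimension reduction is one lemma, and the one-dimensional problem is two.

The ingredients have the following sources. The polynomial $q$ is Prony's~\cite{Prony}, and we
compute it by a variant of the linear program in~\cite{RSS}. Fan and Li~\cite{FL} analyze
Prony's method without showing that $q$ is close to the true polynomial.
Lemma~\ref{lem:prony} is an estimate of this kind, and we claim no novelty for it. Interpolants
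of step functions are bounded in~\cite[Lemma~5.5]{RSS}, and Wu and Yang~\cite{WY} bound them
through divided differences. Both papers use them to compare two measures, and some recent
comparison inequalities also integrate the interpolation remainder~\cite{Bui,Thoma}. Here the
interpolant is itself the estimator. Solving for one coordinate and getting the others from
linear equations goes back at least to Lindsay and Basak~\cite{LB}. Dimension reduction without
a spectral gap is used for Gaussian mixtures in~\cite{VW,DWYZ}. Rescaling by word frequencies
before a singular value decomposition is familiar in topic modeling~\cite{KW}, and separating
points by a random projection is standard.

\section{Preliminaries}

\subsection{Mixture sources and snapshots}

Let $\Delta^{n-1}$ be the set of probability vectors in $\R^n$. A \emph{$k$-mixture source}
$(w,P)$ on $[n]$ has weights $w\in\Delta^{k-1}$ and constituents $P=(p^1,\dots,p^k)$ in
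$\Delta^{n-1}$. We write $w_{\min}=\min_tw_t$ and $r=\sum_tw_tp^t$. Each entry of a snapshot has
distribution $r$.

The source is \emph{isotropic} if $\frac1{2n}\le r_i\le\frac2n$ for all $i$. For
$0<\zeta\le1$, it is \emph{$\zeta$-separated} if $\|p^s-p^t\|_2\ge\zeta/\sqrt n$ whenever
$s\ne t$. The \emph{$\zeta$-wide} sources of~\cite{RSS} are the $\zeta$-separated ones for which,
in addition, every nonzero eigenvalue of $\sum_tw_t(p^t-r)(p^t-r)^\da$ is at least
$\zeta^2\|r\|_\infty$. Here $\da$ denotes the transpose.

For a polynomial $h$, we write $\|h\|_1$ for the sum of the absolute values of its
coefficients. A product of $\ell$ factors $x-z$ with $z\in[-1,1]$ has norm at most $2^\ell$.

\subsection{Transportation distance and normalization}

The \emph{transportation distance} $\Tran(w,P;\tw,\tP)$ is the least cost of turning one source
into the other, when moving a unit of weight from $p$ to $\tp$ costs $\frac12\|p-\tp\|_1\le1$.
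It satisfies the triangle inequality. Changing only the weights, from $w$ to $\tw$, costs at
most $\frac12\|w-\tw\|_1$.

For a real vector $y$, let $y_+$ be its coordinatewise positive part, and put
$\nrm(y)=y_+/\|y_+\|_1$. If $y_+=0$, let $\nrm(y)$ be any probability vector. For every
nonnegative vector $a$, with $c=\|a\|_1$, we have
\begin{equation}\label{eq:nrm}
\|c\nrm(y)-a\|_1\le2\|y-a\|_1 .
\end{equation}
Indeed, $\|c\nrm(y)-y_+\|_1=\bigl|c-\|y_+\|_1\bigr|\le\|y_+-a\|_1$, and
$\|y_+-a\|_1\le\|y-a\|_1$.

\subsection{Operator norm of random matrices}

Where~\cite{RSS} cites Vu's theorem, we cite the following standard inequality.

\begin{theorem}[{Matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp}}]\label{thm:bern}
Let $Z_1,\dots,Z_N$ be independent copies of a random $n\times n$ matrix $Z$ with $\E Z=0$ and
$\|Z\|_\op\le R$. Suppose that $\|\E ZZ^\da\|_\op\le V$ and $\|\E Z^\da Z\|_\op\le V$. Then for
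every $\dt>0$,
\[
\Pr\Bigl[\Bigl\|\frac1N\sum_{\ell=1}^N Z_\ell\Bigr\|_\op\ge\dt\Bigr]
\le2n\exp\Bigl(-\frac{N\dt^2}{2V+2R\dt/3}\Bigr).
\]
\end{theorem}

\section{Our algorithm}\label{sec:alg}

The algorithm has a confidence parameter $\omega$ and an accuracy parameter $\dt>0$. We assume
throughout that
\begin{equation}\label{eq:standing}
n,k,\omega\ge2\qquad\text{and}\qquad\dt\le\frac1{8k^3\omega};
\qquad\text{in particular,}\quad k\dt\le\frac1{64}.
\end{equation}
It is also given a \emph{reference distribution}, by which we mean a vector
$\rho\in\Delta^{n-1}$ with
\[
\rho_i\ge\max\Bigl\{\frac1{2n},\frac{r_i}4\Bigr\}\qquad\text{for all }i\in[n].
\]
For an isotropic source the uniform distribution qualifies, and the reader may take
$\rho_i=1/n$ until Section~\ref{sec:general}. Let $D=\diag(\rho)$ and $u_i=e_i/\sqrt{\rho_i}$,
where $e_i$ is the $i$th unit vector of $\R^n$.

\paragraph{Algorithm overview.}
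Step A1 assigns to each item $i$ a bounded vector $\phi(i)$ of dimension at most $k$. Step A2
projects these vectors on one random line and collects moments. Step A3 obtains the selecting
polynomials from the procedure of Section~\ref{sec:oned} and applies them to the moments.

\medskip\hrule
\begin{algorithm}\label{alg:main}
Input: snapshots of $(w,P)$, a reference distribution $\rho$, and $k,\omega,\dt$.

\noindent Output: a source $(\tw,\tP)$ with at most $k$ constituents.

\noindent Put $d=\min\{k,n\}$, $\theta=\dt^3$, $\xi=\dt^{8k+4}$, and
\[
N_2=\bigl\lceil17\,\dt^{-2}\,n\ln(2n\omega)\bigr\rceil,\qquad
N_{2k-1}=\bigl\lceil\dt^{-16k-11}\bigr\rceil.
\]
\begin{enumerate}
\item[A1.] \textbf{Dimension reduction.}
Let $\tB$ be the average of $u_iu_j^\da$ over $N_2$ independent 2-snapshots $(i,j)$. Let the
columns of $U\in\R^{n\times d}$ be the top $d$ orthonormal left singular vectors of $\tB$. Put
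$\phi(i)=U^\da u_i$ if $\|U^\da u_i\|_2\le1/\dt$, and $\phi(i)=0$ otherwise.

\item[A2.] \textbf{Moments along one direction.}
Draw $g$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$, and put $f(i)=\dt\,g^\da\phi(i)\in[-1,1]$.
Over $N_{2k-1}$ fresh snapshots $(i_1,\dots,i_{2k-1})$, compute
\begin{align*}
\tm_j&=\text{the average of }f(i_1)\cdots f(i_j)&&(0\le j<2k),\\
\ty_j&=\text{the average of }f(i_1)\cdots f(i_j)\,\phi(i_{j+1})&&(0\le j<k).
\end{align*}

\item[A3.] \textbf{Reading off the mixture.}
Run Algorithm~\ref{alg:oned} on $\theta,\xi,\tm_0,\dots,\tm_{2k-1}$. It returns at most $k$
intervals $J$, each with a polynomial $L_J(x)=\sum_{j<k}c_{J,j}x^j$. Put
\[
\hat w_J=\sum_{j<k}c_{J,j}\tm_j,\qquad \hat y_J=\sum_{j<k}c_{J,j}\ty_j .
\]
Return the weights $\tw=\nrm(\hat w)$ and the constituents $\tp^J=\nrm(D^{1/2}U\hat y_J)$.
\end{enumerate}
\end{algorithm}
\hrule\medskip

\begin{remark}\label{rem:time}
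Besides elementary arithmetic and square roots, the algorithm computes one singular value
decomposition, solves one linear program of size $O(k)\times O(k)$, and approximates the roots
of one polynomial of degree $k$. None of these needs infinite precision.

For $U$, any matrix with orthonormal columns will do if $\|(I-UU^\da)\tB\|_\op$ is within
$\dt/10$ of its minimum. This turns $\sqrt{2k\dt}$ into $\sqrt{2.1k\dt}$ in the proof of
Lemma~\ref{lem:dim} and leaves the conclusion intact. Lemma~\ref{lem:mom} leaves room to round
the $\tm_j$ by $\xi/2$, so for rational $\dt$ the linear program has rational data. Finally,
the roots of a rational polynomial can be found to within $2^{-b}$ in time polynomial in $b$
and the input length~\cite{Pan}. So once the averages are formed, the running time is
polynomial in $n$, $k$ and $\ln(1/\dt)$.
\end{remark}

\section{Analysis}\label{sec:analysis}

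\begin{theorem}\label{thm:main}
Let $(w,P)$ be an isotropic $\zeta$-separated $k$-mixture source on $[n]$. Assume
\eqref{eq:standing} and $\dt\le w_{\min}^2\zeta^2/(16k)$. With $\rho$ uniform,
Algorithm~\ref{alg:main} uses $O(\dt^{-2}n\ln(n\omega))$ 2-snapshots and
$\lceil\dt^{-16k-11}\rceil$ $(2k-1)$-snapshots, and runs in time polynomial in the sample size.
With probability at least $1-3/\omega$ it returns exactly $k$ constituents, and for some
bijection $\sigma$ and all $t\in[k]$,
\[
|w_t-\tw_{\sigma(t)}|\le\dt,\qquad
\|p^t-\tp^{\sigma(t)}\|_1\le\frac{5\sqrt{k\dt}}{w_t},\qquad
\Tran(w,P;\tw,\tP)\le3\sqrt{k\dt}.
\]
\end{theorem}

This contains~\cite[Theorem~4.1]{RSS}. That theorem assumes an isotropic $\zeta$-wide source, a
lower bound on $n$, and $\dt\le w_{\min}^3\zeta^4/(2^{29}\omega^5k^{16})$, which implies both of
our conditions on $\dt$. It asserts success probability $1-O(1/\omega)$, running time
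polynomial in the sample size, and the bounds in the middle column below.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
 & \cite[Theorem~4.1]{RSS} & Here\\\hline
1-snapshots & $O(\dt^{-3}\ln\omega\cdot n\ln n)$ & none\\
2-snapshots & $O(\dt^{-2}w_{\min}^{-2}\ln^2\omega\,\ln(1/\dt)\cdot n\ln^6n)$
 & $O(\dt^{-2}n\ln(n\omega))$\\
$(2k-1)$-snapshots & $O(k2^{4k}\dt^{-16k^2}\ln(24\omega k^2))$ & $\lceil\dt^{-16k-11}\rceil$\\
error in a weight & $O(\dt\,\omega^{1.5}k^5w_{\min}^{-2}\zeta^{-2})$ & $\dt$\\
$\ell_1$-error in a constituent & $O(\sqrt{k\dt}\,w_{\min}^{-1.5}\zeta^{-1})$
 & $5\sqrt{k\dt}\,w_{\min}^{-1}$\\
transportation distance & $O(\sqrt{k\dt}\,w_{\min}^{-1.5}\zeta^{-1})$ & $3\sqrt{k\dt}$
\end{tabular}
\end{center}
The cases excluded by \eqref{eq:standing} are trivial. For $n=1$ there is nothing to learn, and
for $\omega<2$ the probability bound is vacuous. For $k=1$, the empirical distribution of
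$\lceil n/\dt^3\rceil$ 1-snapshots has expected $\ell_1$-error at most
$\sum_i\sqrt{r_i\dt^3/n}\le\dt^{3/2}$. Its error therefore exceeds $\sqrt\dt$ with probability
at most $\dt\le1/\omega$.

\medskip
The proof follows the steps of the algorithm. Write
\[
b^t=\sum_ip^t_iu_i=D^{-1/2}p^t,\qquad
v^t=\sum_ip^t_i\phi(i),\qquad
\al_t=\sum_ip^t_if(i)=\dt\,g^\da v^t,
\]
and let $\ve_t=\|b^t-Uv^t\|_2$. Note that $\|v^t\|_2\le1/\dt$ and $|\al_t|\le1$.
Lemma~\ref{lem:dim} says that little is lost in passing from $b^t$ to $v^t$.
Lemma~\ref{lem:mom} says that the $\al_t$ keep distant $v^t$ apart and that the moments are
accurate. Lemma~\ref{lem:read} combines these facts with Theorem~\ref{thm:oned}, whose proof is
independent of this section.

\begin{lemma}\label{lem:dim}
With probability at least $1-1/\omega$, we have $\sum_tw_t\ve_t\le2\sqrt{k\dt}$.
\end{lemma}

\begin{proof}
For a random 2-snapshot $(i,j)$, the matrix $X=u_iu_j^\da$ has mean
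$B=\sum_tw_tb^t(b^t)^\da$, which has rank at most $k$. Since $\|u_i\|_2^2\le2n$ for all $i$, we
have $\|X\|_\op\le2n$ and
\[
\E(X-B)(X-B)^\da\preceq\E XX^\da\preceq2n\E u_iu_i^\da=2n\diag(r_i/\rho_i)\preceq8nI .
\]
The same holds for the transpose. Theorem~\ref{thm:bern}, with $Z=X-B$, $R=4n$ and $V=8n$, gives
$\|\tB-B\|_\op\le\dt$ with probability at least $1-1/\omega$. Assume this event.

Let $\Pi=I-UU^\da$. By the choice of $U$, the number $\|\Pi\tB\|_\op$ is the distance in
operator norm from $\tB$ to the matrices of rank at most $k$, so it is at most $\dt$. Hence
$\Pi B\Pi$ has norm at most $2\dt$. It also has rank at most $k$, so
\[
\Bigl(\sum_tw_t\|\Pi b^t\|_2\Bigr)^2\le\sum_tw_t\|\Pi b^t\|_2^2=\tr(\Pi B\Pi)\le2k\dt .
\]
Next, $\|U^\da u_i-\phi(i)\|_2\le\dt\|U^\da u_i\|_2^2$ by the definition of $\phi$. Therefore
\[
\sum_tw_t\|U^\da b^t-v^t\|_2\le\dt\sum_ir_i\|U^\da u_i\|_2^2
\le4\dt\sum_i\|U^\da e_i\|_2^2\le4k\dt .
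\]
Since $b^t-Uv^t=\Pi b^t+U(U^\da b^t-v^t)$ and $k\dt\le1/64$, we conclude that
$\sum_tw_t\ve_t\le\sqrt{2k\dt}+4k\dt\le2\sqrt{k\dt}$.
\end{proof}

\begin{lemma}\label{lem:mom}
Fix the outcome of step A1. Each of the following holds with probability at least $1-1/\omega$.
\begin{enumerate}
\item[(i)] $|\al_s-\al_t|\ge\dt^2\|v^s-v^t\|_2$ for all $s,t$.
\item[(ii)] Every $\tm_j$ is within $\xi/2$ of $\sum_tw_t\al_t^j$, and every $\ty_j$ is within
$\xi/2$ of $\sum_tw_t\al_t^jv^t$ in Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A nonzero $v\in\R^d$ has a coordinate with $|v_j|\ge\|v\|_2/\sqrt d$. Given the other
coordinates of $g$, the number $g^\da v$ is uniform on an interval of length at least
$2\|v\|_2/d$. So $\Pr[\,|g^\da v|<\dt\|v\|_2\,]\le d\dt$. A union bound over the nonzero
differences $v^s-v^t$ gives failure probability at most $k^3\dt\le1/\omega$.

(ii) Fix $g$. The entries of a snapshot are independent given the hidden index $t$, so the
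stated sums are the expectations of $\tm_j$ and $\ty_j$. Each of these $3k$ estimates averages
$N_{2k-1}$ independent terms of norm at most $1/\dt$, so its mean squared error is at most
$1/(\dt^2N_{2k-1})$. By Markov's inequality, the failure probability is at most
$12k/(\dt^2\xi^2N_{2k-1})\le12k\dt\le1/\omega$.
\end{proof}

For an interval $J$ returned in step A3, let $T_J=\{t:\al_t\in J\}$ and
$W_J=\sum_{t\in T_J}w_t$. The intervals are disjoint, and hence so are the sets $T_J$.

\begin{lemma}\label{lem:read}
Suppose that the events of Lemmas~\ref{lem:dim} and~\ref{lem:mom} occur. Then
$\sum_JW_J\ge1-\dt^2$, and for every $J$:
\begin{enumerate}
\item[(i)] $\|b^s-b^t\|_2\le\ve_s+\ve_t+2k\dt$ for all $s,t\in T_J$;
\item[(ii)] $|\hat w_J-W_J|\le\dt^2$;
\item[(iii)] $\bigl\|\sum_{t\in T_J}w_t(\tp^J-p^t)\bigr\|_1\le2\dt+2\sum_{t\in T_J}w_t\ve_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:oned} applies, with $\eta=(4/\theta)^k\sqrt\xi=(4\dt)^k\dt^2\le\dt^2/4$. Its
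part (a) gives $\sum_JW_J\ge1-\dt^2$. Each $J$ has length at most $2k\dt^3$, so
Lemma~\ref{lem:mom}(i) gives $\|v^s-v^t\|_2\le2k\dt$ for $s,t\in T_J$. This proves (i).

By Lemma~\ref{lem:mom}(ii), the vector $\hat y_J$ is within $\xi\|L_J\|_1$ of
$\sum_tw_tL_J(\al_t)v^t$. Hence, by Theorem~\ref{thm:oned}(b),
\[
\Bigl\|\hat y_J-\sum_{t\in T_J}w_tv^t\Bigr\|_2
\le\xi\|L_J\|_1+\sum_tw_t\,|L_J(\al_t)-\one_J(\al_t)|\,\|v^t\|_2
\le\eta+\frac{3\eta}\dt\le\dt .
\]
The same computation with $1$ in place of $v^t$ gives $|\hat w_J-W_J|\le4\eta\le\dt^2$, which is
(ii). Finally, $\|D^{1/2}z\|_1\le\|z\|_2$ for every $z\in\R^n$ by Cauchy--Schwarz, so
\[
\Bigl\|D^{1/2}U\hat y_J-\sum_{t\in T_J}w_tp^t\Bigr\|_1
\le\Bigl\|U\hat y_J-\sum_{t\in T_J}w_tb^t\Bigr\|_2\le\dt+\sum_{t\in T_J}w_t\ve_t .
\]
Now (iii) follows from \eqref{eq:nrm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample sizes are those set in the algorithm, and Remark~\ref{rem:time} gives the running
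time. With probability at least $1-3/\omega$ the hypothesis of Lemma~\ref{lem:read} holds.
Assume that it does.

Every $t$ lies in some $T_J$, because $\dt^2<w_{\min}$. No $T_J$ contains two indices $s\ne t$.
If one did, then since $b^t=\sqrt n\,p^t$, we would have
\[
\zeta\le\|b^s-b^t\|_2\le\ve_s+\ve_t+2k\dt\le\frac{2\sqrt{k\dt}}{w_{\min}}+2k\dt
\le\frac\zeta2+\frac\zeta8 ,
\]
which is false. There are at most $k$ intervals, so the map $\sigma$ that sends $t$ to the
interval containing $\al_t$ is a bijection.

Lemma~\ref{lem:read}(ii) and \eqref{eq:nrm} now give
$\sum_t|w_t-\tw_{\sigma(t)}|\le2k\dt^2\le\dt$. Summing Lemma~\ref{lem:read}(iii) over $J$ gives
\[
\sum_tw_t\|p^t-\tp^{\sigma(t)}\|_1\le2k\dt+4\sqrt{k\dt}\le5\sqrt{k\dt}.
\]
These imply the first two bounds. For the third, move each $p^t$ to $\tp^{\sigma(t)}$ and then
correct the weights. The cost is at most $\frac52\sqrt{k\dt}+\frac\dt2\le3\sqrt{k\dt}$.
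\end{proof}

\section{The one-dimensional problem: selecting polynomials}\label{sec:oned}

It remains to supply the procedure used in step A3. We do not ask it to reconstruct a
distribution on the line. It only has to cover most of the weight by short intervals, and to
approximate their indicators by polynomials. The points $\al_t$ need not be distinct.

\begin{theorem}\label{thm:oned}
Let $w\in\Delta^{k-1}$, $\al_1,\dots,\al_k\in[-1,1]$ and $\theta,\xi\in(0,1]$, and put
$\eta=(4/\theta)^k\sqrt\xi$. Suppose that $|\tm_j-\sum_tw_t\al_t^j|\le\xi$ for $0\le j<2k$. Then
Algorithm~\ref{alg:oned} returns at most $k$ disjoint intervals $J$ of length at most
$2k\theta$, and polynomials $L_J$ of degree less than $k$, such that:
\begin{enumerate}
\item[(a)] the points $\al_t$ that lie in no interval have total weight at most $3\eta$;
\item[(b)] $\xi\|L_J\|_1\le\eta$ and $\sum_tw_t|L_J(\al_t)-\one_J(\al_t)|\le3\eta$ for every $J$.
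\end{enumerate}
\end{theorem}

For a real polynomial $h=\sum_jh_jx^j$, write $\mu(h)=\sum_tw_th(\al_t)$. If $\deg h<2k$, write
also $\tilde\mu(h)=\sum_jh_j\tm_j$, so that
\begin{equation}\label{eq:mu}
|\tilde\mu(h)-\mu(h)|\le\xi\|h\|_1 .
\end{equation}

\hrule
\begin{algorithm}\label{alg:oned}
Input: $\theta$, $\xi$ and $\tm_0,\dots,\tm_{2k-1}$. Output: intervals $J$ and polynomials $L_J$.
\begin{enumerate}
\item[B1.] By linear programming, find a real monic polynomial $q$ of degree $k$ with
\[
\|q\|_1\le2^k\qquad\text{and}\qquad|\tilde\mu(x^jq)|\le2^k\xi\quad(0\le j<k).
\]
If there is none, report failure.
\item[B2.] Let $\lambda_1,\dots,\lambda_k$ be the complex roots of $q$, with multiplicity.
Compute distinct \emph{nodes} $z_1,\dots,z_k\in[-1,1]$ such that $z_j$ is within $\sqrt\xi/k$
of the point of $[-1,1]$ nearest to $\lambda_j$.
\item[B3.] Return each connected component $J$ of $\bigcup_j(z_j-\theta,z_j+\theta)$, with the
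polynomial $L_J$ of degree less than $k$ that agrees with $\one_J$ at the nodes.
\end{enumerate}
\end{algorithm}
\hrule\medskip

Step B1 is the only place where moments of order up to $2k-1$ are needed. Let
$Q(x)=\prod_j(x-z_j)$. We show first that $Q$ is small at the $\al_t$, and then that $|Q|$
controls the interpolation error.

\begin{lemma}\label{lem:prony}
Step B1 succeeds, and $\sum_tw_t|Q(\al_t)|\le3\cdot2^k\sqrt\xi$.
\end{lemma}

\begin{proof}
Let $q^*=\prod_t(x-\al_t)$. Then $\|q^*\|_1\le2^k$, and $\mu$ vanishes on all multiples of
$q^*$. So $q^*$ is feasible, by \eqref{eq:mu}.

Let $q$ be any feasible polynomial. By \eqref{eq:mu}, $|\mu(x^jq)|\le2^{k+1}\xi$ for $j<k$.
Since $q$ and $q^*$ are monic, $q-q^*$ has degree less than $k$. Its norm is at most $2^{k+1}$.
Therefore
\[
\sum_tw_tq(\al_t)^2=\mu\bigl((q-q^*)\,q\bigr)\le4^{k+1}\xi ,
\]
and Cauchy--Schwarz gives $\sum_tw_t\prod_j|\al_t-\lambda_j|\le2^{k+1}\sqrt\xi$.

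Replacing each $\lambda_j$ by the nearest point of $[-1,1]$ increases no factor. Moving these
points to the $z_j$, one at a time, changes each product by at most $k\cdot2^{k-1}\sqrt\xi/k$ in
all. The lemma follows, since $2^{k+1}+2^{k-1}\le3\cdot2^k$.
\end{proof}

\begin{lemma}\label{lem:newton}
For every $J$ we have $\|L_J\|_1\le(4/\theta)^k$, and
$|\one_J(a)-L_J(a)|\le(2/\theta)^k|Q(a)|$ for all $a\in\R$.
\end{lemma}

\begin{proof}
The second claim is trivial at the nodes, so fix a point $a$ that is not a node. Write
$\chi=\one_J$. Recall that the divided differences of $\chi$ at distinct points are symmetric in
their arguments, and satisfy $\chi[x_0]=\chi(x_0)$ and
\[
\chi[x_0,\dots,x_\ell]=\frac{\chi[x_1,\dots,x_\ell]-\chi[x_0,\dots,x_{\ell-1}]}{x_\ell-x_0}.
\]
We claim that $|\chi[x_0,\dots,x_\ell]|\le(2/\theta)^\ell$ for all $x_0<\dots<x_\ell$ in
$\{z_1,\dots,z_k,a\}$.

This is clear for $\ell=0$, so let $\ell\ge1$. If $\chi$ is constant on these points, the
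divided difference is $0$. Otherwise $\chi$ differs at two of them. At least one of the two is
a node $z_j$, and $\chi$ is constant on $(z_j-\theta,z_j+\theta)$. Hence
$x_\ell-x_0\ge\theta$, and the claim follows from the recurrence by induction.

Newton's interpolation formula states that
\[
L_J(x)=\sum_{\ell=0}^{k-1}\chi[z_1,\dots,z_{\ell+1}]\prod_{j=1}^{\ell}(x-z_j),
\qquad
\chi(a)-L_J(a)=\chi[z_1,\dots,z_k,a]\,Q(a).
\]
The first identity gives $\|L_J\|_1\le\sum_{\ell<k}(4/\theta)^\ell\le(4/\theta)^k$. The second
gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oned}]
A union of $k$ intervals of length $2\theta$ has at most $k$ components, each of length at most
$2k\theta$. If $\al_t$ lies in none of them, then $|Q(\al_t)|\ge\theta^k$. By
Lemma~\ref{lem:prony}, such points have total weight at most $3(2/\theta)^k\sqrt\xi\le3\eta$.
This is (a). For (b), Lemma~\ref{lem:newton} and $\xi\le\sqrt\xi$ give $\xi\|L_J\|_1\le\eta$.
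The two lemmas together give
\[
\sum_tw_t|L_J(\al_t)-\one_J(\al_t)|\le(2/\theta)^k\sum_tw_t|Q(\al_t)|\le3\eta .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Arbitrary mixture sources}\label{sec:general}

In~\cite[Lemma~3.3]{RSS}, a general source is made isotropic by deleting rare items and
splitting frequent ones. We only need to change $\rho$. Moreover,
Lemmas~\ref{lem:dim}--\ref{lem:read} use neither $\zeta$ nor $w_{\min}$, so the guarantee in
transportation distance needs no hypothesis on the source.

\begin{theorem}\label{thm:general}
Let $(w,P)$ be any $k$-mixture source on $[n]$, and assume \eqref{eq:standing}. Let $\tilde r$ be
the empirical distribution of $N_1=\lceil4n\ln(n\omega)\rceil$ 1-snapshots, and run
Algorithm~\ref{alg:main} with $\rho_i=\frac12(\tilde r_i+\frac1n)$. With probability at least
$1-4/\omega$, we have $\Tran(w,P;\tw,\tP)\le5\sqrt{k\dt}$.
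\end{theorem}

For $\epsilon\le1/(k\sqrt\omega)$ we may take $\dt=\epsilon^2/(25k)$. With $\omega$ constant this
gives \eqref{eq:size}.

\begin{proof}
We always have $\rho_i\ge\frac1{2n}$, and this is at least $r_i/4$ when $r_i\le2/n$. When
$r_i>2/n$, the Chernoff bound gives $\Pr[\tilde r_i<r_i/2]\le e^{-N_1r_i/8}\le1/(n\omega)$. So
with probability at least $1-4/\omega$, the vector $\rho$ is a reference distribution and the
hypothesis of Lemma~\ref{lem:read} holds. Assume this.

Fix $J$ with $W_J>0$. For $t\in T_J$,
\[
W_J(p^t-\tp^J)=\sum_{s\in T_J}w_s(p^t-p^s)+\sum_{s\in T_J}w_s(p^s-\tp^J).
\]
Take $\ell_1$-norms, and apply parts (i) and (iii) of Lemma~\ref{lem:read}, using
$\|p^t-p^s\|_1\le\|b^t-b^s\|_2$. Multiplying by $w_t/W_J$ and summing over $t$ gives
\[
\sum_{t\in T_J}w_t\|p^t-\tp^J\|_1\le4\sum_{t\in T_J}w_t\ve_t+2k\dt\,W_J+2\dt .
\]
The sum of these bounds over $J$ is at most $8\sqrt{k\dt}+4k\dt$.

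Move each $p^t$ with $t\in T_J$ to $\tp^J$. Move the remaining weight, which is at most $\dt^2$,
to any one constituent of $\tP$. This costs at most $4\sqrt{k\dt}+2k\dt+\dt^2$. By
Lemma~\ref{lem:read}(ii), the resulting weights $w'$ satisfy $\|w'-\hat w\|_1\le(k+1)\dt^2$. By
\eqref{eq:nrm}, changing $w'$ to $\tw$ then costs at most $(k+1)\dt^2$. The total is at most
$4\sqrt{k\dt}+3k\dt\le5\sqrt{k\dt}$.
\end{proof}

\end{document}
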